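# Which Variables Can Be Released? The Exact Cost of Differential Privacy in High-Dimensional Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which variables of a sparse latent variable model can be published under pure differential privacy. To first order, a set of variables is releasable when each of its subsets carries enough information to pay for its own description, where information is the expected Huber loss of the EM gradient. At every sparse parameter, the least possible estimation error is the energy left outside the best releasable set. One private estimator attains this error at all parameters simultaneously, without a warm start. We apply the result to the Gaussian mixture, the mixture of regressions and regression with missing covariates, and obtain their exact asymptotic minimax risks. These risks have a phase transition: privacy costs nothing to first order precisely when $n\epsilon^2/(s\log(d/s))$ is at least an explicit constant. Far below the transition, the $L^1$ norm of the imputed residual takes over the role of the Fisher information.

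## 1 Introduction

A sparse model fitted to confidential records is usually published as a list of variables with their coefficients. When class labels or covariates are unobserved, the fit is typically made by the expectation-maximization (EM) algorithm. Differential privacy (DP) limits what the list can contain.

Zhang and Zhang (2021) built a private EM algorithm for $s$-sparse parameters in $\mathbb R^d$. From a good initial value, it attains squared error of order $s\log d/n+(s\log d/n\epsilon)^2$, up to logarithmic factors. Their lower bounds come from the corresponding models without latent variables, so they cannot show how hidden information and privacy interact. A worst-case rate also does not say which variables are lost in a given population, or when privacy starts to hurt.

This paper answers these questions for pure DP. The answer uses a *private information* $J_\beta$, defined in (2). We call a set $T$ of active variables releasable if
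$$nJ_\beta(\beta_V)\ \ge\ |V|\log(d/s)\qquad\text{for every }V\subseteq T .$$
Without privacy, $J_\beta$ is additive and this is the usual threshold on each coefficient. With privacy it is subadditive, so variables compete. A coefficient may be releasable alone but not together with many others of the same size. Our contributions are as follows.

- **An exact characterization at every parameter.** Apart from $o(s)$ variables, no private procedure finds a set that is not releasable (Theorem 3.9). One private estimator matches the best releasable set at every sparse $\beta$ (Theorem 3.8). It needs no initial value and allows any fixed signal-to-noise ratio.
- **Exact minimax risks and a phase transition.** For the three models of Zhang and Zhang we find the asymptotic minimax risk, the sharp threshold for free privacy, and the sharp threshold for almost full support recovery (Section 4).
- **A selection mechanism that wastes no privacy budget.** The exponential mechanism spends half of its budget on its normalizing constant. We remove this loss with a list-size bound that holds for every data set (Lemma 3.2).

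Our estimator takes exponential time. The matching lower bounds cover $(\epsilon,\delta)$-DP for $\delta\le\epsilon(s/d)^s$, and every $\delta$ in the phase where privacy is free. Outside that phase we do not determine the risk for larger $\delta$.

**Related Work.** For sparse means and sparse regression, the order of the pure-DP risk is known. Upper bounds follow from private hypothesis selection (Bun et al., 2019). Lower bounds are in the corrected version of Cai, Wang and Zhang (2021), and they have the pure-DP order when $\log(\epsilon/\delta)\gtrsim s\log(d/s)$. Georgiev and Hopkins (2022) and Chen, Sridharan and Steurer (2026) study polynomial-time estimation of sparse means. Gu and Cai (2026) study minimax limits of private support recovery. To our knowledge, none of these works identifies the sets that can be released or the first-order risk.

Without privacy, the sharp sparse minimax risk goes back to Donoho et al. (1992). Conditions indexed by all subsets of the support appear in Atia and Saligrama (2012) and Scarlett and Cevher (2017).

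We borrow several ideas. Clipped likelihood ratios are due to Huber (1965), and Canonne et al. (2019) showed that they give optimal private simple tests up to constants. A mixture of Kullback–Leibler divergence and $\epsilon$ times total variation governs private bandits (Azize et al., 2025). Our lower bound combines that mixture with the packing argument of Hardt and Talwar (2010). Scoring an output by the distance to a data set that justifies it is the inverse sensitivity principle (Asi and Duchi, 2020; Asi, Ullman and Zakynthinou, 2023; Hopkins et al., 2023). One step uses Maurey's sampling argument.

**Organization of this paper.** Section 2 sets up the problem. Section 3 gives the estimator and the two main theorems. Section 4 treats the three models, and Section 5 concludes. Theorems are proved in Appendix A and lemmas in Appendix B.

**Notations.** The Euclidean norm is $\|\cdot\|$. The *restriction* $u_V$ equals $u$ on $V$ and zero elsewhere. The map $\Pi_a$ clips a number to $[-a,a]$. We write $\mathrm{Ent}$ for Shannon entropy and $\mathrm{TV}$ for total variation distance. The variables $N,N',N''$ are independent standard normals. Constants $c,C$ do not depend on $n,d,s,\epsilon,\beta$, and all $o(\cdot)$ terms are uniform in $\beta$. We set
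$$\ell=\log(d/s),\qquad H=s\ell,\qquad \tau=\frac H{n\epsilon},\qquad \rho=\frac{n\epsilon^2}{H},\qquad \Delta=\frac Hn+\tau^2 .$$

## 2 Problem Formulation

### 2.1 Latent variable models and the E-step

The observed part of a record is $w=(y,x_1,\dots,x_d)$, where $y$ may be absent. We see $n$ independent records with law $P_\beta$, where
$$\beta\in\Theta=\{\beta\in\mathbb R^d:\ \|\beta\|_0\le s,\ \|\beta\|=r\}$$
and $r>0$ is fixed.

The gradient produced by the E-step at $b$ is the conditional expectation of the complete-data score given $w$. In the models considered here, its coordinates outside the support of $b$ have the form $\psi_b(w)\,\xi(x_j)$. We call $\psi_b$ the *imputed residual*. We write $\xi=(\xi(x_j))_{j\le d}$ and $\mathcal I_b=\mathbb E_b\psi_b^2$.

Mixtures satisfy $P_{-b}=P_b$ and $\psi_{-b}=-\psi_b$. For them the error is $\mathrm{dist}(b,\beta)=\min(\|b-\beta\|,\|b+\beta\|)$. Otherwise it is $\mathrm{dist}(b,\beta)=\|b-\beta\|$.

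Throughout, $n\to\infty$ with
$$\epsilon\le1,\qquad \Delta\to0,\qquad \log n=O(\ell).\tag{1}$$
The second requirement says that the known rate tends to zero. The third holds when $n$ is at most polynomial in $d$ and $s\le d^{1-\omega}$ for a fixed $\omega>0$.

### 2.2 Some basic properties of differential privacy

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(X)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(X')\in E)+\delta$ for all events $E$ and all data sets $X,X'$ that differ in one record. It is $\epsilon$-DP if this holds with $\delta=0$.

For data sets that differ in at most $m$ records, iteration gives
$$\mathbb P(\mathcal M(X)\in E)\le e^{m\epsilon}\{\mathbb P(\mathcal M(X')\in E)+m\delta\}.$$
Running $\epsilon$-DP algorithms one after another on disjoint samples is again $\epsilon$-DP. We also use the following result.

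**Proposition 2.2** (Private hypothesis selection; Bun et al., 2019; Aden-Ali, Ashtiani and Kamath, 2021). Let $Q_1,\dots,Q_m$ be distributions, $m\ge2$, and let $\alpha\in(0,1)$. From $n$ draws of any distribution $P$, an $\epsilon$-DP algorithm selects $\hat Q$ among them such that, with probability at least $1-\alpha$,
$$\mathrm{TV}(\hat Q,P)\le 3\min_j\mathrm{TV}(Q_j,P)+C\sqrt{\frac{\log(m/\alpha)}n}+C\,\frac{\log(m/\alpha)}{n\epsilon}.$$

## 3 High-Dimensional Private Selection

### 3.1 Methodology

Let $\mathrm{Hub}_\epsilon(z)=\max_{|a|\le\epsilon/2}(az-a^2/2)$ be Huber's loss with knot $\epsilon/2$. Let $\Psi_\beta$ have the law of $\psi_\beta$ under $P_\beta$. Let $\Xi$ be an independent vector whose coordinates are i.i.d. with the law of $\xi(x_j)$ at an inactive coordinate. The private information is
$$J^\epsilon_\beta(h)=\mathbb E\,\mathrm{Hub}_\epsilon\big(\Psi_\beta\langle h,\Xi\rangle\big),\tag{2}$$
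and we usually omit the superscript.

The variables in a set $V$ can be made to look inactive in two ways. One can edit records, at a price of $\epsilon$ each, or rely on an unlikely sample, at a price given by the Kullback–Leibler divergence. For small $\beta_V$, the cheapest combination costs $nJ_\beta(\beta_V)$ to first order.

**Definition 3.1.** A set $V\subseteq\operatorname{supp}\beta$ is *$c$-deficient* if $nJ_\beta(\beta_V)<c|V|\ell$. A set $T\subseteq\operatorname{supp}\beta$ is *$c$-releasable* if it has no $c$-deficient subset. Put
$$R_c(\beta)=\min\{\|\beta-\beta_T\|^2:\ T\text{ is $c$-releasable}\}.$$

We describe the estimator for $\rho\le\rho_0$, where $\rho_0$ is a constant. It uses a main sample $X=(w_1,\dots,w_n)$ and three auxiliary samples $X_1,X_2,X_3$ of size $n'=\lceil\gamma n\rceil$, where $\gamma\in(0,1/10)$ is fixed. Appendix A.1 reduces the general case to this one. Set
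$$t=H/\epsilon,\qquad \Lambda=\log(1/\tau),\qquad \zeta=\Lambda^{-1/3},\qquad\theta=\gamma/4,\qquad\eta=\theta/5 .$$
Three further constants $A$, $M$ and $k_0\le1$ are chosen in the proofs.

Given a pilot estimate $b\in\Theta$ with support $S_0$, let
$$\mathcal N=\Big\{u\in\tfrac1{\Lambda\sqrt s}\mathbb Z^d:\ u_{S_0}=0,\ \|u\|_0\le s,\ \|u\|\le A\Big\}.$$
Here $\tau u$ is a guess for the part of $\beta$ that the pilot missed. For $v\in\mathcal N$ put $k(v)=\|v\|_0/s$. Let $\lambda(v)=\eta$ if $k(v)\le k_0$, and $\lambda(v)=1$ otherwise. The clipped E-step, and its evidence net of description length, are
$$\chi_v(w)=\Pi_{\lambda(v)/2}\Big(\frac{\psi_b(w)\langle v,\xi\rangle}{\max(\rho,1/\Lambda)}\Big),\qquad \Gamma_v(X)=\frac1t\sum_{i=1}^n\chi_v(w_i)-\frac\rho2\,\mathbb E_b\chi_v^2-k(v).$$

A law $\mu$ on $\mathcal N$ is *diffuse* if $\max_j\mathbb E_{v\sim\mu}v_j^2\le1/(\Lambda^{10}s)$. We say that $X$ *certifies* $u$ if:

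- **(C1)** $\Gamma_v(X)\ge\gamma k(v)-\zeta$ for every restriction $v$ of $u$.
- **(C2)** $\mathrm{Ent}(\mu)/H+\mathbb E_\mu\Gamma_v(X)\le\zeta$ for every diffuse $\mu$.
- **(C3)** For every diffuse $\mu$, at most $\zeta t$ records satisfy $|\mathbb E_\mu\chi_v(w_i)|>\zeta$.

Condition (C1) is an empirical form of releasability. The other two say that the bulk of the variables behaves like noise.

Let $tD_u(X)$ be the least number of records that must be replaced for $X$ to certify $u$, with $D_u=\infty$ if this is impossible. Here a record is identified with the vector $(\chi_v(w))_v$, and it may be replaced by any point of the box $\prod_v[-\lambda(v)/2,\lambda(v)/2]$. The certifying data sets then form a compact set, so $D_u$ is measurable. Finally, define
$$\mathrm{pen}(a)=2\eta a+(1-\theta)(a-\theta k_0)_+,$$
$$G_u=\Pi_M\Big(\frac{2}{\mathcal I_b\tau n'}\sum_{w\in X_2}\Pi_M\big(\psi_b(w)\langle u,\xi\rangle\big)-\|u\|^2\Big).$$

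> **Algorithm 1: Private selection from one E-step**
>
> 1. *Pilot.* Apply Proposition 2.2 to $X_1$ and a minimal $\tau$-net of $\Theta$. Call the result $b$.
> 2. *Selection.* Give each $u\in\mathcal N$ the weight $\exp\{H\sqrt\zeta\,G_u-H\,\mathrm{pen}(D_u(X))\}$. Give an extra symbol $\perp$, with empty support, the weight $\exp(-H\sqrt\zeta M)$. Draw $\hat u$ with probability proportional to its weight, and set $\hat S=S_0\cup\operatorname{supp}\hat u$.
> 3. *Refit.* In $X_3$, replace the coordinates outside $\hat S$ by fresh inactive coordinates. Apply Proposition 2.2 to a minimal $(\tau/\Lambda)$-net of $\{b':\operatorname{supp}b'\subseteq\hat S,\ \|b'-b\|\le A\tau\}$. Output the result $\hat\beta$.

The penalty has slope close to one, twice what the usual analysis of the exponential mechanism allows (McSherry and Talwar, 2007). The next lemma makes this possible. It implies that the steep part of the penalty never carries appreciable weight, so the normalizing constant is nearly insensitive.

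**Lemma 3.2.** For large $n$, every pilot $b$, every data set $X$ and every $a\ge0$,
$$\log\#\{u\in\mathcal N:D_u(X)\le a\}\le H\{\mathrm{pen}(a)-\eta a+10\zeta\}.$$

**Lemma 3.3.** If $\mathcal I_b$ is bounded away from zero on $\Theta$, then Algorithm 1 is $\epsilon$-DP for large $n$.

### 3.2 Theoretical guarantees

We impose four conditions, for a constant $K$ and all $b,\beta$ in the shell $\mathcal B=\{b:r/2\le\|b\|\le2r\}$.

**Condition 3.4 (Inactive-Coordinates).** Permuting the coordinates of $b$ permutes $x_1,\dots,x_d$. Under $P_b$, the $x_j$ with $b_j=0$ are i.i.d. with a fixed law and are independent of $(y,x_{\operatorname{supp}b})$. Under that law, $\xi(x_j)$ is symmetric with variance one.

**Condition 3.5 (Score-Expansion).** The function $\psi_b$ depends only on $(y,x_{\operatorname{supp}b})$. If $\|\beta-b\|\le1/K$ and $h=\beta_{(\operatorname{supp}b)^c}$, then
$$\Big\|\frac{dP_\beta}{dP_b}-1-\psi_b\langle h,\xi\rangle-\omega_{b,\beta}\Big\|_{L^2(P_b)}\le K\|\beta-b\|^2 .$$
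Here $\omega_{b,\beta}$ depends only on $(y,x_{\operatorname{supp}b})$, and it vanishes when $\beta=b+h$.

**Condition 3.6 (Score-Regularity).** Under $P_\beta$, the variables $\psi_b$ and $\langle v,\xi\rangle$ for $\|v\|=1$ have sub-Gaussian norm at most $K$. Also $\mathcal I_b\ge1/K$, and the laws of $\Psi_b$ and $\Psi_\beta$ are within $K\|b-\beta\|$ in the Wasserstein distance $W_2$.

**Condition 3.7 (Identifiability).** $\mathrm{dist}(b,\beta)/K\le\mathrm{TV}(P_b,P_\beta)\le K\,\mathrm{dist}(b,\beta)$.

**Theorem 3.8.** Assume (1) and Conditions 3.4–3.7, and fix $\gamma\in(0,1)$. For large $n$ there is an $\epsilon$-DP estimator based on $n$ records such that, for every $\beta\in\Theta$,
$$\mathbb E_\beta\,\mathrm{dist}^2(\hat\beta,\beta)\le R_{1+\gamma}(\beta)+\gamma\Delta .$$

A lower bound at a single parameter must exclude estimators that know the answer. We hide only the names of the variables, and allow the estimator to know all coefficient values.

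**Theorem 3.9.** Assume (1), Conditions 3.4–3.6 and $\delta\le\epsilon e^{-H}$. Fix $\gamma,\alpha\in(0,1)$ and $L\ge1$. Let $\beta\in\Theta$, let $\pi$ be a uniform permutation of the coordinates, and draw the data from $P_{\pi\beta}$.

1. Let $\hat T$ be any $(\epsilon,\delta)$-DP set of at most $Ls$ variables. With probability $1-o(1)$, no $(1-\gamma)$-deficient set $V$ with $|V|\ge\alpha s$ has $\pi(V)\subseteq\hat T$.
2. For large $n$, every $(\epsilon,\delta)$-DP estimator satisfies
$$\mathbb E\,\mathrm{dist}^2(\hat\beta,\pi\beta)\ge R_{1-\gamma}(\beta)-\gamma\Delta .$$

If $\rho\to\infty$, both statements hold without any privacy constraint.

The quantity $\Delta$ is the order of the minimax risk, and $\gamma$ is arbitrary. The two theorems therefore identify the best error at each parameter on that scale. The slack in the subscript of $R$ is needed even without privacy, because $R_c(\beta)$ jumps when many coefficients sit at the detection threshold.

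## 4 Results in Specific Models

The noise level $\sigma>0$ and the missing probability $p\in[0,1)$ are fixed and known. The latent sign $Z$ is uniform on $\{\pm1\}$. To each model we attach a scalar random variable $\Psi$, built from $N$ and $N'$.

### 4.1 Gaussian mixture model

Here $x=Z\beta+e$ with $e\sim N(0,\sigma^2I_d)$, and $\xi(x_j)=x_j/\sigma$. We have
$$\psi_b=\sigma^{-1}\tanh(\langle b,x\rangle/\sigma^2),\qquad\Psi=\sigma^{-1}\tanh(r^2/\sigma^2+rN/\sigma).$$

### 4.2 Mixture of regression model

Here $x\sim N(0,I_d)$, $y=Z\langle\beta,x\rangle+e$ with $e\sim N(0,\sigma^2)$, and $\xi(x_j)=x_j$. We have
$$\psi_b=\sigma^{-2}\{y\tanh(y\langle b,x\rangle/\sigma^2)-\langle b,x\rangle\}.$$
The variable $\Psi$ is this expression with $\langle b,x\rangle=rN$ and $y=rN+\sigma N'$.

### 4.3 Regression with missing covariates

Here $y=\langle\beta,x^\circ\rangle+e$ with $x^\circ\sim N(0,I_d)$ and $e\sim N(0,\sigma^2)$. Each covariate is missing independently with probability $p$. The entry $x_j$ records whether covariate $j$ is missing, together with $\tilde x_j$, which is $x_j^\circ$ if observed and zero otherwise. With $v_b=\sigma^2+\sum_{j\text{ missing}}b_j^2$, we have
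$$\xi(x_j)=\frac{\tilde x_j}{\sqrt{1-p}},\qquad\psi_b=\sqrt{1-p}\;\frac{y-\langle b,\tilde x\rangle}{v_b},\qquad\Psi=\sqrt{\frac{1-p}{\sigma^2+pr^2}}\;N .$$

### 4.4 Exact risks and thresholds

Put $\mathcal I=\mathbb E\Psi^2$, $W=\Psi N''$ and $\mathcal J(x)=\mathbb E\,\mathrm{Hub}_\epsilon(\sqrt x\,W)$.

**Lemma 4.1.** The three models satisfy Conditions 3.4–3.7. Let $h$ have $k\to\infty$ nonzero entries, all of the same magnitude. Then $J_\beta(h)\ge(1-o(1))\mathcal J(\|h\|^2)$, uniformly in $\beta\in\Theta$, in $\epsilon$ and in that magnitude. If also $\|\beta\|_\infty\to0$, then $J_\beta(h)=(1+o(1))\mathcal J(\|h\|^2)$.

**Theorem 4.2.** Assume (1), $s\to\infty$ and $0\le\delta\le\epsilon e^{-H}$. In each of the three models,
$$\inf_{(\epsilon,\delta)\text{-DP}}\ \sup_{\beta\in\Theta}\mathbb E_\beta\,\mathrm{dist}^2(\hat\beta,\beta)=(1+o(1))\,\frac{s\log(d/s)}n\,F\Big(\frac{n\epsilon^2}{s\log(d/s)}\Big),$$
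where
$$F(\rho)=\sup_{z>0}\Big\{\frac{z^2}{\mathbb E\,\mathrm{Hub}_1(zW)}-\rho z^2\Big\}.$$
The minimax risk without privacy is $(1+o(1))\,2H/(n\mathcal I)$. Moreover:

1. $F(\rho)=2/\mathcal I$ if and only if $\rho\ge\rho_c$, where
$$\rho_c=\sup_{z>0}\Big\{\frac1{\mathbb E\,\mathrm{Hub}_1(zW)}-\frac2{\mathcal Iz^2}\Big\}\in(0,\infty).$$
2. If $\rho\to0$, the minimax risk is
$$(1+o(1))\,\frac\pi2\Big(\frac{s\log(d/s)}{n\epsilon\,\mathbb E|\Psi|}\Big)^2 .$$

The risk is thus not the sum of a statistical term and a privacy term. At $\rho=\rho_c$ the two terms of $\Delta$ have the same order, yet privacy costs nothing to first order. When $|\Psi|$ is constant, as in the limit of a well-separated Gaussian mixture, numerical evaluation gives $\rho_c\approx1.55$.

Part 2 shows what the latent variable costs under strong privacy. In the Gaussian mixture, $\sigma\mathbb E|\Psi|=1-2e_*$, where $e_*=\mathbb P(N>r/\sigma)$ is the Bayes clustering error. With missing covariates, the risk is asymptotic to $\frac{\pi^2}4\cdot\frac{\sigma^2+pr^2}{1-p}\,\tau^2$. In that model $\rho_c$ does not depend on $p$, because it is unchanged when $\Psi$ is rescaled.

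**Theorem 4.3.** Under the assumptions of Theorem 4.2, fix $\gamma\in(0,1)$. Consider the $\beta\in\Theta$ whose nonzero entries have magnitude at least $a$. Measure error by the size of the symmetric difference between the estimated and true supports.

1. If $n\mathcal J(sa^2)\ge(1+\gamma)H$, some $\epsilon$-DP procedure has worst-case expected error $o(s)$.
2. If $n\mathcal J(sa^2)\le(1-\gamma)H$, every $(\epsilon,\delta)$-DP procedure has worst-case expected error $\Omega(s)$.

## 5 Conclusion

Under pure privacy, one system of inequalities describes the variables that can be released from a sparse latent variable model. It gives the best error at each parameter, the exact minimax risk, and sharp thresholds for free privacy and support recovery. Three questions remain open: the analogous system for polynomially small $\delta$, the regime $n\asymp s\log(d/s)$, and how much of the region can be reached in polynomial time.

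## References

- Aden-Ali, I., Ashtiani, H. and Kamath, G. (2021). On the sample complexity of privately learning unbounded high-dimensional Gaussians. *ALT*.
- Asi, H. and Duchi, J. (2020). Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. *NeurIPS*.
- Asi, H., Ullman, J. and Zakynthinou, L. (2023). From robustness to privacy and back. *ICML*.
- Atia, G. and Saligrama, V. (2012). Boolean compressed sensing and noisy group testing. *IEEE Trans. Inf. Theory*.
- Azize, A., Wu, Y., Honda, J., Orabona, F., Ito, S. and Basu, D. (2025). Optimal regret of Bernoulli bandits under global differential privacy. arXiv preprint.
- Bun, M., Kamath, G., Steinke, T. and Wu, Z. S. (2019). Private hypothesis selection. *NeurIPS*.
- Cai, T. T., Wang, Y. and Zhang, L. (2021). The cost of privacy. *Ann. Statist.* Corrected version: arXiv:1902.04495.
- Canonne, C., Kamath, G., McMillan, A., Smith, A. and Ullman, J. (2019). The structure of optimal private tests for simple hypotheses. *STOC*.
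- Chen, H., Sridharan, D. N. and Steurer, D. (2026). Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- Donoho, D., Johnstone, I., Hoch, J. and Stern, A. (1992). Maximum entropy and the nearly black object. *J. R. Stat. Soc. B*.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *TCC*.
- Georgiev, K. and Hopkins, S. B. (2022). Privacy induces robustness: information-computation gaps and sparse mean estimation. *NeurIPS*.
- Gu, J. and Cai, T. T. (2026). Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.
- Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *STOC*.
- Hopkins, S. B., Kamath, G., Majid, M. and Narayanan, S. (2023). Robustness implies privacy in statistical estimation. *STOC*.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.*
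- McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Scarlett, J. and Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inf. Theory*.
- Zhang, Z. and Zhang, L. (2021). High-dimensional differentially-private EM algorithm: methods and near-optimal statistical guarantees. arXiv:2104.00245.

## Appendix A. Proofs of main results

We use two further lemmas, proved in Appendix B.

**Lemma A.1.** The following hold for $b,\beta\in\mathcal B$, with constants depending only on $K$.

- **(a)** $J_\beta^\epsilon(h)\asymp\min(\|h\|^2,\epsilon\|h\|)$.
- **(b)** $(1-C\|h\|^2/\epsilon^2)\,\mathcal I_\beta\|h\|^2/2\le J_\beta^\epsilon(h)\le\mathcal I_\beta\|h\|^2/2$.
- **(c)** $J_\beta$ is nondecreasing in each $|h_j|$, and subadditive over disjoint supports.
- **(d)** $|J_\beta^\epsilon(h)-J_b^\epsilon(h')|\le C\epsilon(\|\beta-b\|\,\|h\|+\|h-h'\|)$.
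- **(e)** Let $\beta\in\Theta$ and $c\le2$. A $c$-deficient set $V$ has $\|\beta_V\|^2\le C\Delta|V|/s$. Every $T\subseteq\operatorname{supp}\beta$ splits into a $c$-releasable set and a set that is empty or $c$-deficient. In particular, $R_c(\beta)\le C\Delta$.

**Lemma A.2.** In the setting of Algorithm 1, let $k_0$ be small enough in terms of $\gamma$ and $K$. Suppose $\|\beta-b\|\le A\tau$, and put $g=\beta_{S_0^c}/\tau$. There is a nonrandom $u^*\in\mathcal N$ that $X$ certifies with probability $1-o(1)$, such that
$$\|g-u^*\|\le\|g\|,\qquad\|g-u^*\|^2\le R_{1+2\gamma}(\beta)/\tau^2+\gamma+o(1).$$

### A.1 Proof of Theorem 3.8

*Reductions.* If $\rho>\rho_0\ge1$, use the smaller privacy parameter $\epsilon_0=(\rho_0H/n)^{1/2}$. This at most doubles $\Delta$. By Lemma A.1(e), a set that is $(1+\gamma/2)$-deficient for $\epsilon_0$ has $\|\beta_V\|^2\le C\epsilon_0^2/\rho_0$. By (b), it is then $(1+\gamma)$-deficient for $\epsilon$, provided $\rho_0$ is large in terms of $\gamma$. We may therefore assume $\rho\le\rho_0$, so that
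$$\epsilon=\rho\tau=O(\tau),\qquad H/n=\rho\tau^2=O(\tau^2).$$

It now suffices to show that Algorithm 1 has risk at most $R_{1+2\gamma}(\beta)+7\gamma\tau^2$. Indeed, the auxiliary samples change the sample size by a factor $1+O(\gamma)$, which is absorbed by renaming $\gamma$. Privacy is Lemma 3.3.

*Pilot.* Since $\Lambda\le\log n=O(\ell)$, the net has $e^{O(H)}$ points. Apply Proposition 2.2 with failure probability $\tau^3$, and then Condition 3.7. This gives $\mathrm{dist}(b,\beta)\le A\tau$ for a suitable constant $A$. The loss is bounded, so failure contributes $o(\tau^2)$ to the risk.

Condition on success. In a mixture, replace $\beta$ by $-\beta$ if necessary, so that $\|b-\beta\|\le A\tau$. Then $\|\hat\beta-\beta\|\le2A\tau$ always, and events of probability $o(1)$ may be ignored.

*Validation.* Write $U_v=\psi_b\langle v,\xi\rangle$. Suppose $f$ is bounded by a constant and, under $P_b$, has mean zero given $(y,x_{S_0})$. Condition 3.5 gives
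$$\mathbb E_\beta f=\tau\,\mathbb E_b[fU_g]+O(\tau^2).\tag{3}$$
By symmetry, this applies to $\chi_v$ and to $\Pi_M(U_u)$.

We have $\mathbb E_b[U_uU_g]=\mathcal I_b\langle u,g\rangle$ and $|z-\Pi_Mz|\le z^2/(4M)$. Choose $M\ge3A^2+1$ large. Before its outer truncation, $G_u$ then has mean within $\gamma$ of
$$2\langle u,g\rangle-\|u\|^2=\|g\|^2-\|g-u\|^2\in[-M,M].$$
Since $n'\tau^2\ge\gamma H/\rho_0$, Hoeffding's inequality shows that for each $u$, with probability at least $1-2e^{-cH}$,
$$\big|G_u-\|g\|^2+\|g-u\|^2\big|\le2\gamma.\tag{4}$$

*Selection.* By Lemma A.2 we may assume $D_{u^*}(X)=0$. Let $\mathcal L=\{u:D_u(X)\le4M\sqrt\zeta/\eta\}$. This set contains $u^*$, is independent of $X_2$, and has $e^{o(H)}$ elements by Lemma 3.2. Hence (4) holds throughout $\mathcal L$ with probability $1-o(1)$.

By inequality (10) of Appendix B.3, $\hat u\in\mathcal L\cup\{\perp\}$ with probability $1-o(1)$. By inequality (9) there, the candidates with $G_u\le G_{u^*}-\gamma$ have total weight at most $\exp\{H(11\zeta-\gamma\sqrt\zeta)\}=o(1)$ times that of $u^*$. The weight of $\perp$ is also negligible, because $G_{u^*}\ge-2\gamma$. Thus, with probability $1-o(1)$,
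$$\|g-\hat u\|^2\le\|g-u^*\|^2+5\gamma .$$
It follows that
$$\|\beta-\beta_{\hat S}\|^2\le\tau^2\|g-\hat u\|^2\le R_{1+2\gamma}(\beta)+(6\gamma+o(1))\tau^2 .$$

*Refit.* Apply Condition 3.5 at the base point $\beta_{\hat S}$. The linear term vanishes when the coordinates outside $\hat S$ are integrated out. So each modified record of $X_3$ has a law within $O(\tau^2)$ of $P_{\beta_{\hat S}}$ in total variation.

The ball in Step 3 contains $\beta_{\hat S}$, and its net has $e^{O(s\log\Lambda)}=e^{o(H)}$ points. Proposition 2.2 with failure probability $1/\Lambda$, and Condition 3.7, give $\|\hat\beta-\beta_{\hat S}\|=o(\tau)$. There is no sign ambiguity, since both vectors are within $A\tau$ of $b$. Adding the two squared errors completes the proof. $\square$

### A.2 Proof of Theorem 3.9

*Part 1.* Fix a $(1-\gamma)$-deficient set $V$ of size $k\ge\alpha s$, and let $E=\{\pi(V)\subseteq\hat T\}$. There are at most $2^s=e^{o(H)}$ such sets, so it suffices to prove $\mathbb P(E)\le Ce^{-cH}$.

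Put $h=\beta_V$, $b=\beta-h$ and $U=\psi_b\langle h,\xi\rangle$. By Lemma A.1(e), $\|h\|^2\le C\Delta\to0$. If the data came from $P_{\pi b}$, then given the data and $\pi$ on $\operatorname{supp}b$, the set $\pi(V)$ would be a uniform $k$-subset of at least $d-s$ coordinates. In that experiment, for large $n$,
$$\mathbb P_0(E)\le\{Ls/(d-s)\}^k\le e^{-(1-\gamma/8)k\ell}.\tag{5}$$

We construct an intermediate law $Q=fP_b$ such that
$$\kappa+\vartheta\le(1-\gamma/2)k\ell,\quad\text{where}\quad\kappa=\tfrac n2\,\mathbb E_b(f-1)^2,\quad\vartheta=n\epsilon\,\mathrm{TV}(Q,P_\beta).\tag{6}$$
Let $\rho_0$ be a large constant depending on $\gamma$.

If $\rho>\rho_0$, take $Q=P_\beta$. Then $\vartheta=0$, and $\kappa=(1+o(1))n\mathcal I_\beta\|h\|^2/2$ by Conditions 3.5 and 3.6. Since $\|h\|^2\le C\epsilon^2/\rho_0$, Lemma A.1(b) gives (6).

If $\rho\le\rho_0$, take $f=1+\phi$ with $\phi=\Pi_{\epsilon/2}(U)$. This is a density because $U$ is symmetric. Condition 3.5 gives $2\,\mathrm{TV}(Q,P_\beta)\le\mathbb E_b|U-\phi|+K\|h\|^2$. Also
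$$\mathrm{Hub}_\epsilon(U)=\phi^2/2+\epsilon|U-\phi|/2 .$$
With Lemma A.1(d), this yields $\kappa+\vartheta\le nJ_\beta(h)+Cn\epsilon\|h\|^2$. The last term is $O(\tau H)=o(k\ell)$, so (6) holds.

Next we control the likelihood ratio. Let $q=\gamma/16$. The remainder $f^{1+q}-1-(1+q)(f-1)$ is at most $q(1+q)(f-1)^2/(2\min(f,1))$ by Taylor's theorem. It is also at most $q(f-1)^2$, because $f^q\le1+q(f-1)$. In the first case above, $(f-1)^2/\|h\|^2$ is uniformly integrable and $f\to1$ in probability. In the second, $f\to1$ uniformly. In both cases,
$$n\log\mathbb E_bf^{1+q}\le(1+o(1))\,q(1+q)\kappa .$$
By Markov's inequality, a sample $X'$ from $Q$ satisfies $\sum_i\log f(w_i')\le\kappa+\gamma k\ell/8$, except with probability $e^{-cH}$.

Couple $X'$ optimally, record by record, with a sample $X$ from $P_\beta$. The number of differing records is binomial with mean $\vartheta/\epsilon$. By Bernstein's inequality, it is at most $m=(\vartheta+\gamma k\ell/8)/\epsilon$, except with probability $e^{-cH}$.

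Apply $\pi$ to both samples. Group privacy, followed by a change of measure, gives
$$\mathbb P(E)\le2e^{-cH}+e^{\vartheta+\kappa+\gamma k\ell/4}\,\mathbb P_0(E)+me^{m\epsilon}\delta .$$
The middle term is at most $e^{-\gamma k\ell/8}$ by (5) and (6). The last is at most $He^{-3\gamma H/8}$. This proves Part 1. When $\rho>\rho_0$ we have $X=X'$, so privacy is not needed.

*Part 2.* Take an integer $L$, and let $\hat T$ index the $(L+1)s$ largest entries of $|\hat\beta|$. Put $e=\mathrm{dist}(\hat\beta,\pi\beta)$ and $T=\operatorname{supp}\beta\cap\pi^{-1}(\hat T)$. At least $Ls$ members of $\hat T$ are inactive, so every entry of $\hat\beta$ outside $\hat T$ has square at most $e^2/(Ls)$. Hence
$$\|\beta-\beta_T\|\le(1+L^{-1/2})e .$$

By Part 1 and Lemma A.1(e), with probability $1-o(1)$ the set $T$ splits into a $(1-\gamma)$-releasable set and a set $V$ with $\|\beta_V\|^2\le C\alpha\Delta$. Then $\|\beta-\beta_T\|^2\ge R_{1-\gamma}(\beta)-C\alpha\Delta$. Since $R_{1-\gamma}(\beta)\le C\Delta$, the claim follows by taking $\alpha$ small and $L$ large. $\square$

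### A.3 Proof of Theorem 4.2

The function $\mathcal J$ is concave, and $\mathcal J(x)\asymp\min(x,\epsilon\sqrt x)$, as in Lemma A.1. For $c\in[1/2,2]$ define
$$\Phi_c=\sup_{x>0}\Big\{\frac{cHx}{n\mathcal J(x)}-x\Big\}.$$
The substitution $x=\epsilon^2z^2$ gives $\Phi_1=(H/n)F(\rho)$. Only $x\le C\Delta$ can give a positive value, and there $Hx/(n\mathcal J(x))\le C\Delta$. Hence $|\Phi_c-\Phi_1|\le C|c-1|\Delta$. Taking $x\to0$, or $x$ a small multiple of $\tau^2$, shows that $\Phi_1\gtrsim\Delta$.

By Theorems 3.8 and 3.9, it suffices to show for small fixed $\gamma$ and large $n$ that
$$\sup_\Theta R_{1+\gamma}\le\Phi_1+C\gamma\Delta,\qquad\sup_\Theta R_{1-\gamma}\ge\Phi_1-C\gamma\Delta .$$

*Upper bound.* Let $a_1\ge a_2\ge\cdots$ be the magnitudes of the entries of $\beta$. Let $k\le s$ be the largest index with $n\mathcal J(ka_k^2)\ge(1+2\gamma)k\ell$, or zero if there is none. Let $T$ index the $k$ largest entries. If $V\subseteq T$ and $|V|\ge\gamma s$, then Lemma A.1(c), Lemma 4.1 and concavity give
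$$nJ_\beta(\beta_V)\ge(1-o(1))\frac{|V|}k\,n\mathcal J(ka_k^2)\ge(1+\gamma)|V|\ell .$$
So Lemma A.1(e) gives $R_{1+\gamma}(\beta)\le(s-k)a_{k+1}^2+C\gamma\Delta$.

If $a_{k+1}>0$, put $x=(k+1)a_{k+1}^2$. By maximality, $n\mathcal J(x)<(1+2\gamma)(k+1)\ell$. Therefore
$$(s-k)a_{k+1}^2=x\Big(\frac{s+1}{k+1}-1\Big)\le\Phi_{(1+2\gamma)(1+1/s)}\le\Phi_1+C\gamma\Delta .$$

*Lower bound.* Since $x/\mathcal J(x)$ is nondecreasing, some $x\in[\gamma\Delta,C\Delta]$ comes within $2\gamma\Delta$ of the supremum $\Phi_1$. Let $k=\lceil(1+2\gamma)n\mathcal J(x)/\ell\rceil$, so that $k\gtrsim\gamma s$. Let $s_0=\lceil\sqrt s\rceil$.

Give $\beta$ exactly $s-s_0$ light entries equal to $\sqrt{x/k}$. Their total energy is $O(\Delta)$. Add $s_0$ equal heavy entries so that $\|\beta\|=r$. Then $\|\beta\|_\infty\to0$, and by Lemma 4.1 any $k$ light entries form a $(1-\gamma)$-deficient set. Hence
$$R_{1-\gamma}(\beta)\ge(s-s_0-k)\,x/k\ge\Phi_1-C\gamma\Delta .$$

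*Properties of $F$.* Letting $z\to0$ shows that $F\ge2/\mathcal I$. Rearranging the inequality $F(\rho)\le2/\mathcal I$ gives $\rho\ge\rho_c$. We have
$$\mathcal Iz^2/2-Cz^4\le\mathbb E\,\mathrm{Hub}_1(zW)<\mathcal Iz^2/2,$$
and the middle expression increases in $z$. So $0<\rho_c<\infty$. The non-private risk follows by taking $\epsilon=1$ and using the last sentence of Theorem 3.9.

Finally, $0\le|z|/2-\mathrm{Hub}_1(z)\le1/8$. Thus $z^2/\mathbb E\,\mathrm{Hub}_1(zW)=2z/\mathbb E|W|+O(1)$ uniformly in $z>0$, and
$$F(\rho)=\frac1{\rho(\mathbb E|W|)^2}+O(1).$$
Part 2 follows from $\mathbb E|W|=\sqrt{2/\pi}\,\mathbb E|\Psi|$. $\square$

### A.4 Proof of Theorem 4.3

For Part 1, fix any $\alpha>0$. As in A.3, for large $n$ no set of size at least $\alpha s$ is $(1+\gamma/2)$-deficient. Hence $R_{1+\gamma/2}(\beta)=o(\Delta)$. Theorem 3.8, with its parameter tending to zero slowly, gives an estimator with risk $o(\Delta)$. Thresholding its entries at magnitude $a/2$ makes at most $4\,\mathrm{dist}^2(\hat\beta,\beta)/a^2$ errors. The hypothesis implies $sa^2\gtrsim\Delta$, so the expected error is $o(s)$.

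For Part 2, take $\beta$ as in A.3, with light entries equal to $a$. This is possible because $sa^2\le C\Delta$. By Lemma 4.1, every set of at least $(1-\gamma/4)s$ light entries is $(1-\gamma/2)$-deficient. An output with more than $2s$ elements makes at least $s$ errors. Replace such outputs by the empty set and apply Theorem 3.9(1). With probability $1-o(1)$ there are at least $\gamma s/4-s_0$ errors. $\square$

## Appendix B. Proof of lemmas

### B.1 Proof of Lemma A.1

The variable $\Psi_\beta\langle h,\Xi\rangle/\|h\|$ has second moment $\mathcal I_\beta\ge1/K$ and bounded fourth moment. Part (a) follows from $\mathrm{Hub}_\epsilon(z)\asymp\min(z^2,\epsilon|z|)$ and the Paley–Zygmund inequality. Part (b) follows from $0\le z^2/2-\mathrm{Hub}_\epsilon(z)\le z^4/(8\epsilon^2)$.

For (c), $J_\beta$ is convex and even in each coordinate, which gives monotonicity. The map $x\mapsto\mathrm{Hub}_\epsilon(\sqrt x)$ is concave and vanishes at zero, so
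$$\tfrac12\{\mathrm{Hub}_\epsilon(z+z')+\mathrm{Hub}_\epsilon(z-z')\}\le\mathrm{Hub}_\epsilon\big(\sqrt{z^2+z'^2}\big)\le\mathrm{Hub}_\epsilon(z)+\mathrm{Hub}_\epsilon(z').$$
Subadditivity follows because the coordinates of $\Xi$ are independent and symmetric.

Part (d) uses the $W_2$ bound and the fact that $\mathrm{Hub}_\epsilon$ is $(\epsilon/2)$-Lipschitz. The first claim of (e) follows from (a). For the second, remove deficient subsets from $T$ until none remains. By (c), the union of the removed sets is empty or deficient. $\square$

### B.2 Proof of Lemma 3.2

At most $(C\Lambda)^s$ points of $\mathcal N$ are supported in a given set of size $s$. Also $\binom dk\le e^{k\ell+s}$ for $k\le s$, and $s\log\Lambda=o(\zeta^2H)$ because $\Lambda=O(\ell)$. Therefore
$$\sum_{v\in\mathcal N}e^{-Hk(v)}\le e^{o(\zeta H)}.\tag{7}$$
In particular $|\mathcal N|\le e^{(1+\zeta)H}$, which settles the case $a>2$. We will use Gibbs' inequality, $\mathrm{Ent}(\mu)+\mathbb E_\mu f\le\log\sum_ve^{f(v)}$.

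*Removing popular coordinates.* Let $a\le2$, and suppose $\mathcal L=\{u:D_u(X)\le a\}$ is nonempty. Draw $u$ uniformly from $\mathcal L$. Let
$$Q=\{j:\mathbb Eu_j^2>1/(\Lambda^{10}s)\},$$
so that $|Q|\le A^2\Lambda^{10}s$. Put $v=u_{Q^c}$, and let $\mu$ be its law. Then $\mu$ is diffuse. The vector $u_Q$ takes at most $e^{O(s\log\Lambda)}$ values. Together with (7) and Gibbs' inequality, this gives
$$\log|\mathcal L|\le\mathrm{Ent}(\mu)+\zeta H,\qquad\mathrm{Ent}(\mu)/H\le\mathbb Ek(v)+\zeta.\tag{8}$$

*Moving all the evidence to one data set.* For each $u\in\mathcal L$, choose $X^u=(w_i^u)$ that certifies $u$ and differs from $X$ on a set $B_u$ of at most $at$ records. Put
$$\bar\chi(w)=\mathbb E_\mu\chi_v(w),\qquad B=\{i:|\bar\chi(w_i)|>\zeta\}.$$
Condition (C3) for $X^u$ shows that $|B\setminus B_u|\le\zeta t$ for every $u$. Since $|\chi_v|\le\lambda(v)/2$,
$$\sum_i\chi_v(w_i^u)\le\sum_{i\notin B}\chi_v(w_i)+\lambda(v)at+\zeta t .$$
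On averaging over $u$, the sum on the right becomes $\sum_{i\notin B}\bar\chi(w_i)$.

Now fix one $u_0\in\mathcal L$. We claim that
$$\sum_{i\notin B}\bar\chi(w_i)\le\sum_i\bar\chi(w_i^{u_0})+6\zeta t .$$
The two sums have the same terms outside $B\cup B_{u_0}$, a set of at most $3t$ records. On that set, the left sum has at most $2t$ terms, each of size at most $\zeta$. By (C3), the terms of the right sum there have total size at most $3\zeta t+\zeta t/2$. This proves the claim.

Combine the last two displays, and apply (C1) to each $X^u$. We get
$$\mathbb E_\mu\Gamma_v(X^{u_0})\ge\mathbb E\{\gamma k(v)-a\lambda(v)\}-8\zeta .$$
Condition (C2) for $X^{u_0}$ now gives
$$\mathrm{Ent}(\mu)/H\le\mathbb E\{a\lambda(v)-\gamma k(v)\}+9\zeta .$$

Add $1-\theta$ times this inequality to $\theta$ times the second inequality in (8). Since $\theta-(1-\theta)\gamma\le-2\theta$,
$$\frac{\mathrm{Ent}(\mu)}H\le\mathbb E\{(1-\theta)a\lambda(v)-2\theta k(v)\}+9\zeta\le\max\{\eta a,\ (1-\theta)a-2\theta k_0\}+9\zeta .$$
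The maximum is at most $\mathrm{pen}(a)-\eta a$. The first inequality in (8) finishes the proof. $\square$

### B.3 Proof of Lemma 3.3

Only Step 2 needs an argument. Changing a record of $X_2$ changes each log-weight by at most $CH\sqrt\zeta/(\tau n')=O(\sqrt\zeta\,\epsilon)$. This is at most $\epsilon/2$ for large $n$, so the step is $\epsilon$-DP in $X_2$.

The function $\mathrm{pen}$ is 1-Lipschitz. Split the values of $D_u(X)$ into intervals of length $1/H$, apply Lemma 3.2, and sum a geometric series. For every $X$ and $a\ge0$, this gives
$$\sum_{u:\,D_u(X)\ge a}e^{-H\,\mathrm{pen}(D_u(X))}\le e^{H(11\zeta-\eta a)}.\tag{9}$$
The total weight $\mathcal Z(X)$ is at least that of $\perp$, and $|G_u|\le M$. Hence
$$\mathbb P\big(\hat u\ne\perp,\ D_{\hat u}(X)\ge a\big)\le e^{H(3M\sqrt\zeta-\eta a)}.\tag{10}$$

Let $X'$ differ from $X$ in one record. Each finite $D_u$ changes by at most $1/t=\epsilon/H$. So every log-weight changes by at most $(1-\theta+2\eta)\epsilon$. For large $n$, it changes by at most $2\eta\epsilon$ unless $D_u(X)\ge\theta k_0/2$.

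By (10), these exceptional candidates have probability $o(1)$, uniformly in the data. Thus
$$\mathcal Z(X')/\mathcal Z(X)\le e^{2\eta\epsilon}+o(1)(e^\epsilon-1)\le e^{3\eta\epsilon}.$$
The privacy loss is at most $(1-\theta+5\eta)\epsilon=\epsilon$. $\square$

### B.4 Proof of Lemma A.2

Let $S=\operatorname{supp}\beta$, and let $T$ attain $R_{1+2\gamma}(\beta)$. Put $T_1=\{j\in T\setminus S_0:g_j^2\ge\gamma/s\}$. Obtain $u^*$ by rounding $g_{T_1}$ toward zero to the grid. Then $\|u^*-g_{T_1}\|\le1/\Lambda$, and $\operatorname{supp}u^*=T_1$ for large $n$. The two norm bounds follow. It remains to check certification.

*Verification of (C1).* Let $V\subseteq T_1$, $v=u^*_V$, $k=k(v)$ and $\lambda=\lambda(v)$. We first show that
$$nJ_\beta^{\lambda\epsilon}(\beta_V)/H\ge(1+\gamma)k.\tag{11}$$
For $\lambda=1$ this follows from releasability. Let $\lambda=\eta$. By Lemma A.1(b), there is $c_1=c_1(\gamma,K)\le1$ such that $\|\beta_V\|\le c_1\eta\epsilon$ implies $J_\beta^{\eta\epsilon}(\beta_V)\ge(1-\gamma/3)J_\beta^\epsilon(\beta_V)$, which gives (11). Otherwise, Lemma A.1(a) and $\|\beta_V\|\ge\tau\sqrt{\gamma k}$ show that the left side of (11) is at least $cc_1\eta\sqrt{\gamma k}$. This is at least $2k$ for all $k\le k_0$, if $k_0$ is small.

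Write $\rho'=\max(\rho,1/\Lambda)$. The value $\chi_v$ maximizes $aU_v-\rho'a^2/2$ over $|a|\le\lambda/2$. Also
$$\frac nH\,\mathrm{Hub}_{\lambda\epsilon}(\tau z)=\max_{|a|\le\lambda/2}\big(az-\rho a^2/2\big).$$
By independence, $\mathbb E_b[\chi_vU_g]=\mathbb E_b[\chi_vU_{g_V}]=\mathbb E_b[\chi_vU_v]+O(1/\Lambda)$. Using (3), Lemma A.1(d) and (11), we obtain
$$\mathbb E_\beta\Gamma_v(X)\ge\frac nHJ_b^{\lambda\epsilon}(\tau v)-k-O(1/\Lambda)\ge\gamma k-O(1/\Lambda).$$
By Hoeffding's inequality, $\Gamma_v$ falls $\zeta/2$ below its mean with probability at most $\exp\{-\zeta^2H/(2\rho_0)\}$. There are at most $2^s=e^{o(\zeta^2H)}$ restrictions, so (C1) holds with probability $1-o(1)$.

*Verification of (C2).* Fix $v\in\mathcal N$. Define $\chi^\circ$ like $\chi_v$, with the same clipping level, but with $v-v_S$ in the inner product. Then $\mathbb E_b[\chi^\circ U_g]=0$ and $|\chi_v-\chi^\circ|\le\Lambda|U_{v_S}|$. By (3),
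$$\mathbb E_\beta\chi_v\le C\tau\Lambda\|v_S\|+O(\tau^2).$$
Condition 3.7 gives $\mathbb E_\beta\chi_v^2\le\mathbb E_b\chi_v^2+O(\tau)$. Use $e^z\le1+z+z^2/2+|z|^3$ with $z=\epsilon\chi_v$, and recall that $\epsilon=O(\tau)$. This gives
$$\mathbb E_\beta\exp\{H(\Gamma_v(X)-C\Lambda\|v_S\|)\}\le\exp\{-Hk(v)+O(\tau H)\}.$$
By (7) and Markov's inequality, with probability $1-o(1)$,
$$\sum_{v\in\mathcal N}\exp\{H(\Gamma_v(X)-C\Lambda\|v_S\|)\}\le e^{\zeta H/2}.$$
Every diffuse $\mu$ has $\mathbb E_\mu\|v_S\|\le\Lambda^{-5}$. Gibbs' inequality now gives (C2) for all of them at once.

*Verification of (C3).* Let $m=\lceil\Lambda^2\rceil$. For a tuple $(v_1,\dots,v_m)\in\mathcal N^m$, obtain $v_l'$ from $v_l$ by zeroing the coordinates in $S$ and in the supports of the other members. Call the tuple *separated* if
$$\sum_l\|v_l-v_l'\|^2\le2m^2\Lambda^{-10}.$$
Call a record $w$ *large* for the tuple if $|m^{-1}\sum_l\chi_{v_l}(w)|>\zeta/2$.

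Suppose (C3) fails for a diffuse $\mu$, and draw the tuple i.i.d. from $\mu$. The set zeroed in $v_l$ has at most $ms$ elements and is independent of $v_l$. So the tuple is separated with probability at least $1/2$. By Hoeffding's inequality, each offending record is large with probability at least $7/8$. Hence at least half of them are large with probability at least $3/4$. Some separated tuple therefore has at least $\zeta t/2$ large records.

Now fix a separated tuple and draw $w$ from $P_\beta$. Define $\chi_l^\circ$ like $\chi_{v_l}$, with $v_l'$ in the inner product. The $v_l'$ have disjoint supports outside $S\cup S_0$. Given $(y,x_{S\cup S_0})$, the $\chi_l^\circ$ are therefore independent and centered. Their average exceeds $\zeta/4$ in magnitude with probability at most $2e^{-m\zeta^2/8}\le2e^{-\Lambda^{4/3}/8}$.

Each difference $|\chi_{v_l}-\chi_l^\circ|\le\Lambda|U_{v_l-v_l'}|$ has sub-exponential norm at most $C\Lambda^{-2}$, by Condition 3.6. It exceeds $\zeta/4$ with probability at most $2e^{-c\Lambda^{5/3}}$. So, for large $n$, a record is large with probability at most $e^{-2\Lambda}=\tau^2$.

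Since $t=n\tau$, the chance of at least $\zeta t/2$ large records is at most $(2e\tau/\zeta)^{\zeta t/2}\le e^{-\zeta t/2}$. There are at most $e^{2mH}$ tuples, while $t=H/\epsilon\ge He^\Lambda/\rho_0$. A union bound proves (C3). $\square$

### B.5 Proof of Lemma 4.1

Condition 3.4 is immediate in all three models.

*Condition 3.5.* Let $z=\beta-b$. The complete-data likelihood ratio is $e^{Y-Y'}$, where:

- in the Gaussian mixture, $Y=Z\langle z,x-Zb\rangle/\sigma^2$ and $Y'=\|z\|^2/(2\sigma^2)$;
- in the two regressions, $Y=(Zy-\langle b,x^\circ\rangle)\langle z,x^\circ\rangle/\sigma^2$ and $Y'=\langle z,x^\circ\rangle^2/(2\sigma^2)$.

Here $x^\circ=x$ for the mixture of regressions, and $Z=1$ for missing covariates. Under $P_b$, both $Y/\|z\|$ and $Y'/\|z\|^2$ have bounded sub-exponential norm. Also
$$|e^{Y-Y'}-1-Y|\le Y'+(Y-Y')^2e^{|Y|}/2 .$$
For small $\|z\|$, the remainder is therefore $O(\|z\|^2)$ in $L^4$.

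The observed likelihood ratio is the conditional expectation of $e^{Y-Y'}$ given $w$, and conditional expectation contracts $L^4$. The coordinates of $z$ outside $\operatorname{supp}b$ contribute $\psi_b\langle h,\xi\rangle$ to $\mathbb E_b[Y\mid w]$. The others contribute $\omega_{b,\beta}$. This proves Condition 3.5. It also gives $\|dP_\beta/dP_b-1\|_{L^4}\le C\|z\|$ for small $\|z\|$, and hence the upper bound in Condition 3.7.

*Condition 3.6.* The tail bounds follow from the formulas in Section 4. In the two mixtures, $\Psi_b$ can be written as a function of $\|b\|$, $Z$, $N$ and $N'$. That function is Lipschitz in $\|b\|$ in $L^2$, and it is not almost surely zero. With missing covariates, $\Psi_b$ has the law of $\sqrt{(1-p)/v_b}\,N$. Here $\sqrt{v_b}$ is 1-Lipschitz in $b$, and $\sigma^2\le v_b\le\sigma^2+4r^2$. The remaining claims follow.

*Condition 3.7.* There is a function $f$ with bounded second moments under $P_b$ and $P_\beta$ such that
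$$|\mathbb E_\beta f-\mathbb E_bf|\ge c\,\mathrm{dist}(b,\beta).$$
With missing covariates, take $f=y\langle z,\xi\rangle/\|z\|$. In the two mixtures, take $f=\langle v,x\rangle^2$ and $f=y^2(\langle v,x\rangle^2-1)$ respectively. Here $v$ is a unit eigenvector of $\beta\beta^\top-bb^\top$ whose eigenvalue has the largest magnitude. That matrix has rank at most two, and its Frobenius norm is at least $\|\beta-b\|\,\|\beta+b\|/\sqrt2\ge c\,\mathrm{dist}(b,\beta)$.

Cauchy–Schwarz gives $\mathrm{TV}(P_b,P_\beta)\ge c\,\mathrm{dist}^2(b,\beta)$, which suffices unless the distance is small. If it is small, choose the sign so that it equals $\|z\|$, and put $\varphi=dP_\beta/dP_b-1$. Then
$$c\|z\|\le\|\varphi\|_{L^2}\le\|\varphi\|_{L^1}^{1/3}\|\varphi\|_{L^4}^{2/3}\le C\|\varphi\|_{L^1}^{1/3}\|z\|^{2/3}.$$
Hence $\mathrm{TV}(P_b,P_\beta)\ge c\|z\|$.

*Comparison with $\mathcal J$.* In the two mixtures, $J_\beta(h)=\mathcal J(\|h\|^2)$ exactly. Consider missing covariates. For $a>0$, the functions $f_a(z)=\mathrm{Hub}_\epsilon(az)/\min(a^2,\epsilon a)$ satisfy
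$$|f_a(z)-f_a(z')|\le(1+|z|+|z'|)\,|z-z'| .$$
Convergence to $W$ in $W_2$ therefore gives relative convergence of the expected Huber loss, uniformly in $a$ and $\epsilon$.

By the central limit theorem, $\langle h,\Xi\rangle/\|h\|$ converges in $W_2$ to a standard normal. If $\|\beta\|_\infty\to0$, then $\operatorname{Var}v_\beta\to0$, so $\Psi_\beta\to\Psi$ in $W_2$. This proves the asymptotic equality.

For general $\beta\in\Theta$, the map $v\mapsto\mathrm{Hub}_\epsilon(z/\sqrt v)$ is continuously differentiable with convex pieces, so it is convex. Since $\mathbb Ev_\beta=\sigma^2+pr^2$, Jensen's inequality gives
$$J_\beta(h)\ge\mathbb E\,\mathrm{Hub}_\epsilon(\Psi\langle h,\Xi\rangle)=(1-o(1))\mathcal J(\|h\|^2).\qquad\square$$
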